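# Beyond Least Squares: Optimal Online Low-Rank Approximation for Every $\ell_p$ Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning systems often have to compress each data point as it arrives, using a basis that can be extended but never revised. Existing guarantees for this task mostly concern squared error, although many applications call for the sum of distances, the largest distance, or a robust loss. We treat the $\ell_p$ norm of the distances for every $p\in[1,\infty]$. We show that residual sampling comes within a factor $1+\epsilon$ of any error level attainable with rank $k$, while keeping $O(\frac k\epsilon\log\frac{2\kappa}\epsilon)$ points. Here $\kappa$ bounds the ratio of the norm of the data to that error level. The constant does not depend on $p$, the dimension, or the stream length, and a matching lower bound holds for every $p$. The analysis rests on one determinant identity, which also gives: (1) a $(1+\epsilon)$-competitive algorithm for *robust losses*; (2) an efficient offline selection of $O(k/\epsilon+k\log k)$ points for *every monotone norm* of the distances; and (3) *spanning coresets* of size $O(\frac k\epsilon\log\frac2\epsilon)$, improving the bound $\widetilde O(k^2/\epsilon)$ known for general $p$. Finally, a deterministic algorithm attains the same online dimension against adaptive adversaries.

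## 1 Introduction

A data pipeline often cannot wait for the whole data set before reducing its dimension. Each point is embedded on arrival and passed on, so a direction that has entered the basis must stay there. Boutsidis, Garber, Karnin and Liberty (2015) formalized this as *online PCA* and obtained additive error bounds. Bhaskara, Lattanzi, Vassilvitskii and Zadimoghaddam (2019) obtained relative error $1+\epsilon$ against the best $k$-dimensional subspace, using $k/\epsilon^2$ directions times the fourth power of a logarithm. Both works use squared error, whose optimum is described by the spectrum of the data. Other losses are often more appropriate: the sum of distances is less sensitive to outliers, and the largest distance protects every individual point.

These $\ell_p$ losses have no spectral description, and the known sampling bounds degrade quickly with $p$. The online coresets of Woodruff and Yasuda (2023, 2025) have size at least of order $k^{p/2}$ for $p>2$. The classical offline analysis of adaptive sampling uses $\widetilde O(k^2(k/\epsilon)^{p+1})$ points (Deshpande and Varadarajan, 2007). For $p\ge4$, the best bound we know on the number of points needed to span a near-optimal subspace, by any method, is $\widetilde O(k^2/\epsilon)$ (Shyamalkumar and Varadarajan, 2012). For squared error the answer is $\Theta(k/\epsilon)$.

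This paper determines how many points an online learner must keep, and the answer is the same for every $p$. Our tool is a regularized determinant that measures how much of a comparator subspace the learner has yet to capture. Selecting a point lowers its logarithm by an amount that measures how much the comparator could have helped on that point. The total decrease is bounded independently of the loss function, which enters only through the sampling probabilities.

**Contributions.** The paper has four main results. First, $O(\frac k\epsilon\log\frac{2\kappa}\epsilon)$ selected points suffice for every $p\in[1,\infty]$, with each point charged on arrival (Theorem 4). Second, this count is optimal, including the logarithm (Theorem 5). Third, the method extends to robust losses, to offline selection under arbitrary monotone norms, and to spanning coresets of size linear in $k$ (Theorems 6–8). Fourth, a deterministic learner that may add arbitrary directions attains the same online bound, and this is optimal among deterministic learners when $\kappa\ge1/\epsilon$ (Theorems 9 and 10).

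Section 2 reviews earlier work and Section 3 defines the model. Section 4 contains the main algorithm, its analysis and the lower bound. Section 5 gives the three extensions, and Section 6 treats adaptive adversaries.

## 2 Related Work

Three bodies of work bear on our results.

**Online low-rank approximation.** Karnin and Liberty (2015) studied online PCA in spectral norm, and Zhu and Shen (2022) studied it with outliers. For squared error, Bhaskara et al. (2019) use $O(k\epsilon^{-2}(\log n+\log\kappa)^4)$ directions. Braverman et al. (2020) select $O(k\epsilon^{-1}\log n\log^2\kappa)$ points whose final span contains a near-optimal rank-$k$ subspace. In these bounds $\kappa$ is a condition number of the stream, whose definition varies between papers. For $p\ne2$, Woodruff and Yasuda (2023, 2025) construct online strong coresets, which preserve the cost of every $k$-dimensional subspace. Their best size is $k^{\max\{1,p/2\}}$ times a polynomial in $1/\epsilon$ and logarithmic terms. We know of no earlier $(1+\epsilon)$ guarantee for finite $p\neq2$ that charges each point on arrival.

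**Offline subset selection.** For $p=2$, $\Theta(k/\epsilon)$ points are necessary (Deshpande and Vempala, 2006) and sufficient (Guruswami and Sinop, 2012; Boutsidis, Drineas and Magdon-Ismail, 2014). Chen et al. (2025) analyze sequential adaptive sampling in that case. For other $p$, Woodruff and Yasuda (2024) give spanning coresets of size $\widetilde O(k/\epsilon^2)$ for $p=1$, $\widetilde O(k/\epsilon)$ for $1<p<2$, and $\widetilde O(k^{p/2}/\epsilon^{p-1})$ for $p>2$. Our offline proofs start from two known devices: the rotation argument of Shyamalkumar and Varadarajan (2012), and subsets of maximal volume (Goreinov and Tyrtyshnikov, 2001).

**Determinant potentials and sampling rules.** Log-determinants are used to count policy updates in linear bandits (Abbasi-Yadkori et al., 2011) and sampled rows in online spectral approximation (Cohen et al., 2020). The argument closest to ours is that of DeVore, Petrova and Wojtaszczyk (2013), who bound products of Gram–Schmidt residuals to analyze greedy selection when $p=\infty$. Our sampling rule is that of Meyerson (2001), which Bhaskara et al. (2019) brought to subspaces. The threshold doubling in Section 5.1 follows Liberty et al. (2016). What is new here is the analysis and the resulting bounds. All proofs below are self-contained.

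## 3 Problem Setup

**Notation.** For a subspace $U\subseteq\mathbb R^d$, let $Q_U$ be the orthogonal projector onto $U^\perp$, so that $\operatorname{dist}(x,U)=\|Q_Ux\|$. We write $U+x$ for the span of $U$ and $x$, and $a_+=\max\{a,0\}$. Unmarked norms are Euclidean or operator norms, and unmarked logarithms are natural. Throughout, $\epsilon\in(0,1]$ and $\delta\in(0,1)$.

### 3.1 Protocol

Points $x_1,\dots,x_n\in\mathbb R^d$ arrive in order, and the learner starts from $U_0=\{0\}$. After seeing $x_t$, it chooses a subspace $U_t\supseteq U_{t-1}$ and incurs the error
$$D_t=\operatorname{dist}(x_t,U_t).$$
The embedding of $x_t$ is the coordinate vector of its projection onto $U_t$, in an orthonormal basis that is extended as the subspace grows.

A learner is *selecting* if each $U_t$ is spanned by a growing subset of the points seen so far. Since $\operatorname{dist}(x_t,U_n)\le D_t$, our upper bounds also apply when errors are measured against the final span. Until Section 6, the stream is fixed before the learner draws its random bits.

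### 3.2 Objective

For $p\in[1,\infty]$, define
$$\mathrm{ALG}_p=\big\|(D_t)_{t\le n}\big\|_p,\qquad \mathrm{OPT}_p=\min_{\dim V\le k}\big\|(\operatorname{dist}(x_t,V))_{t\le n}\big\|_p .$$
The learner is given an error level $\xi>0$ and a number $\kappa\ge1$. A stream is *admissible* if
$$\mathrm{OPT}_p\le\xi\qquad\text{and}\qquad\big\|(\|x_t\|)_{t\le n}\big\|_p\le\kappa\xi .$$
The goal is to achieve $\mathrm{ALG}_p\le(1+\epsilon)\xi$ on admissible streams, with $\dim U_n$ as small as possible. Section 5.1 competes with the optimum itself, given only crude bounds on the scale.

### 3.3 Examples of loss functions

A function $\phi\colon[0,\infty)\to[0,\infty)$ is a *loss of growth $p$*, where $1\le p<\infty$, if it is nondecreasing, $\phi(0)=0$, and $\phi(cr)\le c^p\phi(r)$ for all $c\ge1$.

**Example 1: Powers.** The loss $r^p$ and its truncation $\min\{r^p,\theta\}$ have growth $p$.

**Example 2: M-estimators.** Every nondecreasing concave function of $r^2$ that vanishes at zero has growth $2$. This includes the Huber, Cauchy and Tukey losses.

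## 4 Algorithm: Residual Sampling

### 4.1 Algorithm Description

The algorithm keeps a point with probability proportional to the loss it would otherwise incur. It stores only an orthonormal basis of $U_t$ and spends $O(d(1+\dim U_t))$ operations per point.

> **Algorithm 1: Residual Sampling**
>
> **Input:** a loss $\phi$ of growth $p$, and thresholds $\tau_t>0$ that may depend on earlier rounds.
>
> For $t=1,\dots,n$:
> 1. Compute $r_t=\operatorname{dist}(x_t,U_{t-1})$ and $q_t=\min\{1,\phi(r_t)/\tau_t\}$.
> 2. Draw $\zeta_t\sim\mathrm{Bernoulli}(q_t)$.
> 3. If $\zeta_t=1$, set $U_t=U_{t-1}+x_t$. Otherwise set $U_t=U_{t-1}$.

### 4.2 Theoretical Analysis

We first prove the determinant identity. Two further lemmas turn it into bounds on the loss and on the number of selections.

#### 4.2.1 Key Lemmas

**The potential.** Fix a comparator $V$ of dimension at most $k$, a matrix $B$ whose columns are an orthonormal basis of $V$, and a number $\eta\in(0,1]$. The algorithm does not use $V$. Define
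$$\Psi(U)=\tfrac12\log\det\big(I+\eta^{-2}B^\top Q_UB\big),\qquad K=k\log(2/\eta),$$
$$\rho(x,U)^2=\min_z\ \|Q_U(x-Bz)\|^2+\eta^2\|z\|^2 .$$
Thus $\rho(x,U)$ is a regularized distance from $x$ to $U+V$.

**Lemma 1 (Determinant Identity).** *For every subspace $U$ and point $x$:*

*(a) $0\le\Psi(U)\le K$.*

*(b) $\rho(x,U)\le\operatorname{dist}(x,U)$ and $\rho(x,U)\le(1-\eta)\operatorname{dist}(x,V)+\eta\|x\|$.*

*(c) If $x\notin U$, then $\rho(x,U)>0$ and*
$$\Psi(U)-\Psi(U+x)=\log\frac{\operatorname{dist}(x,U)}{\rho(x,U)} .$$

*Proof.* Part (a) follows from $0\preceq B^\top Q_UB\preceq I$.

For (b), taking $z=0$ gives the first bound. Let $\sigma=\operatorname{dist}(x,V)\le\|x\|$. Taking $z=B^\top x$ gives
$$\rho(x,U)^2\le\sigma^2+\eta^2(\|x\|^2-\sigma^2)\le\big(\sigma+\eta(\|x\|-\sigma)\big)^2,$$
because the last two expressions differ by $2(\eta-\eta^2)\sigma(\|x\|-\sigma)\ge0$.

For (c), put $r=\operatorname{dist}(x,U)$, $u=Q_Ux/r$, $a=B^\top u$ and $A=\eta^2I+B^\top Q_UB$. Adding $x$ replaces $Q_U$ by $Q_U-uu^\top$. It therefore replaces $A$ by $A-aa^\top$, which is still positive definite. The objective defining $\rho^2$ equals $r^2-2r\,a^\top z+z^\top Az$. Minimizing it and applying the matrix determinant lemma gives
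$$\frac{\rho(x,U)^2}{r^2}=1-a^\top A^{-1}a=\frac{\det(A-aa^\top)}{\det A}>0.\tag{1}$$
Taking logarithms proves (c). ∎

For a run of Algorithm 1, write
$$\rho_t=\rho(x_t,U_{t-1}),\qquad b_t=\operatorname{dist}(x_t,V)+\eta\|x_t\|.$$
Lemma 1 gives $\rho_t\le\min\{r_t,b_t\}$ and, for every outcome of the random bits,
$$\sum_{t:\,\zeta_t=1}\log(r_t/\rho_t)\le K.\tag{2}$$

**Excess loss.** The next bound counts only positive parts, so doing well on one point never compensates for doing badly on another.

**Lemma 2 (Bound on the Excess Loss).** *With probability at least $1-\delta$,*
$$\sum_{t=1}^n\frac{(\phi(D_t)-\phi(b_t))_+}{\tau_t}\le2pK+2\log(1/\delta).$$

*Proof.* Let $g_t=1-\phi(\rho_t)/\phi(r_t)\in[0,1]$, with $g_t=0$ if $\phi(r_t)=0$. When $\phi(r_t)>0$, the growth condition gives
$$g_t\le1-(\rho_t/r_t)^p\le p\log(r_t/\rho_t).$$
Hence $\sum_t\zeta_tg_t\le pK$ by (2).

If $\zeta_t=1$, then $D_t=0$. If $\zeta_t=0$, then $D_t=r_t$ and $q_t=\phi(r_t)/\tau_t$. In both cases the $t$-th term of the sum is at most $(1-\zeta_t)q_tg_t$.

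For $q\in[0,1]$, the function $f(g)=(1-q)e^{qg/2}+qe^{-g}$ is convex and $f(0)=1$. Since $(1-q)e^{q/2}\le(1-q)/(1-q/2)\le1-q/2$, we also have $f(1)\le1$. Thus $f\le1$ on $[0,1]$. Both $q_t$ and $g_t$ are determined before $\zeta_t$ is drawn, so
$$\mathbb E\exp\Big(\tfrac12\sum_t(1-\zeta_t)q_tg_t-\sum_t\zeta_tg_t\Big)\le1.$$
Markov's inequality completes the proof. ∎

**Number of selections.** A selection either lowers the potential noticeably or has a probability controlled by the comparator's loss.

**Lemma 3 (Bound on the Number of Selections).** *Let $\alpha>0$, and let $\mathcal T$ be a set of rounds such that membership of $t$ is determined before $\zeta_t$ is drawn. With probability at least $1-\delta$,*
$$\sum_{t\in\mathcal T}\zeta_t\le\frac K\alpha+2e^{p\alpha}\sum_{t\in\mathcal T}\frac{\phi(b_t)}{\tau_t}+\log(1/\delta).$$

*Proof.* By (2), at most $K/\alpha$ selections have $r_t>e^\alpha\rho_t$. Let $\mathcal T'$ consist of the rounds of $\mathcal T$ with $r_t\le e^\alpha\rho_t$. In these rounds $q_t\le e^{p\alpha}\phi(b_t)/\tau_t$. The conditional expectation of $e^{\zeta_t-2q_t}$ is $(1+(e-1)q_t)e^{-2q_t}\le1$. Apply Markov's inequality to $\exp\sum_{t\in\mathcal T'}(\zeta_t-2q_t)$. ∎

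#### 4.2.2 Main Guarantee

Set
$$\alpha=\frac\epsilon6,\qquad\eta=\frac\alpha\kappa,\qquad K=k\log\frac{12\kappa}\epsilon,\qquad\Lambda=K+\log\frac2\delta.\tag{3}$$
For $p<\infty$, run Algorithm 1 with $\phi(r)=r^p$ and the constant threshold $\tau=\frac{\alpha}{2\Lambda}(e^{2\alpha}\xi)^p$. For $p=\infty$, select $x_t$ exactly when $r_t>e^{2\alpha}\xi$.

**Theorem 4 (Guarantee for Residual Sampling).** *For every $p\in[1,\infty]$ and every admissible stream, with probability at least $1-\delta$,*
$$\mathrm{ALG}_p\le(1+\epsilon)\xi\qquad\text{and}\qquad\dim U_n\le\frac{30}\epsilon\Big(k\log\frac{12\kappa}\epsilon+\log\frac2\delta\Big).$$

*Proof.* Let $V$ be optimal. The triangle inequality gives $\|(b_t)\|_p\le(1+\alpha)\xi\le e^\alpha\xi$. Note also that $e^{3\alpha}=e^{\epsilon/2}\le1+\epsilon$.

If $p=\infty$, every error is at most $e^{2\alpha}\xi$. Every selected point has $r_t>e^\alpha\rho_t$, so (2) allows at most $K/\alpha$ selections.

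If $p<\infty$, apply Lemmas 2 and 3, each with failure probability $\delta/2$.

**1. Error.** By Lemma 2,
$$\mathrm{ALG}_p^p\le(e^\alpha\xi)^p+2p\Lambda\tau\le(e^{2\alpha}\xi)^p(1+p\alpha)\le(e^{3\alpha}\xi)^p .$$

**2. Dimension.** By Lemma 3 applied to all rounds,
$$\dim U_n\le\frac K\alpha+\frac{2(e^{2\alpha}\xi)^p}\tau+\log\frac2\delta\le\frac{5\Lambda}\alpha=\frac{30\Lambda}{\epsilon}.\qquad∎$$

### 4.3 Minimax Lower Bound

The hard stream repeats the example of Deshpande and Vempala (2006) at geometrically increasing signal strengths. It remains hard for a learner that knows it in advance and may select earlier points retroactively.

**Theorem 5 (Lower Bound for Selecting Learners).** *For every $p\in[1,\infty]$, $k\ge1$, $\kappa\ge2$ and $\epsilon\le1/4$, there are an error level $\xi$ and an admissible stream with the following property. Every run of a selecting learner with $\mathrm{ALG}_p\le(1+\epsilon)\xi$ selects at least*
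$$\frac k{10\epsilon}\log_2\frac{\kappa^2}{128\,\epsilon}$$
*points.*

*Proof.* Let $J=\lfloor\log_2(\kappa^2/(2\epsilon))\rfloor$, $M=\lceil\kappa/\epsilon^2\rceil$, $n=kJM$ and $\xi=n^{1/p}$. Take orthonormal vectors $v_1,\dots,v_k,u_1,\dots,u_n$. For $1\le i\le k$ and $1\le j\le J$, block $(i,j)$ consists of $M$ points of the form
$$x_t=\sqrt{\epsilon2^j}\,v_i+u_t .$$
Blocks arrive in increasing order of $j$. Every point has norm at most $\kappa$ and distance $1$ from the span of the $v_i$, so the stream is admissible.

Suppose the run selects $m_{ij}$ points of block $(i,j)$ and $m$ points in total. We may assume $m\le kJ/\epsilon$, since otherwise the claim holds. Put
$$a_{ij}=\frac1{\epsilon2^j}+\sum_{j'\le j}2^{j'-j}m_{ij'},\qquad h(a)=\sqrt{1+1/a}.$$

Points with different indices $i$ are orthogonal. A family of points $z_sv_i+u_s$ has Gram determinant $1+\sum_sz_s^2$, and a squared distance to a span is a ratio of Gram determinants. Therefore every point of block $(i,j)$ that is never selected has $D_t\ge h(a_{ij})$.

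We have $h(a_{ij})\le\kappa$ and $\sum_{i,j}a_{ij}\le k/\epsilon+2m$. The function $h$ is convex and decreasing. The power mean inequality and Jensen's inequality give
$$1+\epsilon\ge\frac{\mathrm{ALG}_p}\xi\ge\frac1n\sum_tD_t\ge h\Big(\frac{k/\epsilon+2m}{kJ}\Big)-\frac{m\kappa}n .$$
Since $m\kappa/n\le\epsilon$ and $(1+2\epsilon)^2\le1+5\epsilon$, it follows that $k/\epsilon+2m\ge kJ/(5\epsilon)$. Hence $m\ge k(J-5)/(10\epsilon)$, which implies the claim. ∎

For $\kappa\ge2$, small $\epsilon$ and constant success probability, the optimal number of selected points is therefore $\Theta(\frac k\epsilon\log\frac\kappa\epsilon)$, uniformly over $p\in[1,\infty]$.

## 5 Exploiting the Determinant Identity

Lemma 1 makes no reference to a loss function or to an arrival order. Table 1 summarizes three further uses.

| Setting | Guarantee | Number of points |
|---|---|---|
| Online, loss of fixed growth (§5.1) | Total loss within $1+O(\epsilon)$ of optimal | $k/\epsilon$ times at most two logarithms |
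| Offline, any monotone norm (§5.2) | Cost of the span within $1+\epsilon$ of optimal | $O(k/\epsilon+k\log k)$ |
| Offline, existence (§5.3) | A rank-$k$ subspace of the span is within $1+\epsilon$ of a given comparator on every point | $O(\frac k\epsilon\log\frac2\epsilon)$ |

*Table 1: The three extensions.*

### 5.1 Robust Losses with an Unknown Optimum

Let $\phi$ have growth $p$, and let $\mathrm{OPT}_\phi=\min_{\dim V\le k}\sum_t\phi(\operatorname{dist}(x_t,V))$. The minimum is attained because $\phi$ is lower semicontinuous. Suppose the learner knows numbers $\Gamma>0$ and $\kappa_\phi\ge1$ with
$$\Gamma\le\mathrm{OPT}_\phi,\qquad\sum_t\phi(\|x_t\|/\kappa_\phi)\le\epsilon\,\mathrm{OPT}_\phi .$$
Put $\Lambda'=pk\log(4p\kappa_\phi/\epsilon)+\log(2/\delta)$ and $m=\lceil24\Lambda'/\epsilon\rceil$. Run Algorithm 1 with initial threshold $\epsilon\Gamma/\Lambda'$, doubling the threshold after every $m$ selections.

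**Theorem 6 (Competitive Ratio for Robust Losses).** *With probability at least $1-\delta$,*
$$\sum_t\phi(D_t)\le(1+7\epsilon)\,\mathrm{OPT}_\phi\qquad\text{and}\qquad\dim U_n\le m\Big(2+\log_2\frac{\mathrm{OPT}_\phi}\Gamma\Big).$$

*Proof.* Let $V$ be optimal, $\sigma_t=\operatorname{dist}(x_t,V)$ and $\eta=\epsilon/(2p\kappa_\phi)$. Then $\Lambda'=pK+\log(2/\delta)$, where $K=k\log(2/\eta)$.

If $\eta\|x_t\|\le\epsilon\sigma_t/p$, then $\phi(b_t)\le e^\epsilon\phi(\sigma_t)$. Otherwise $b_t\le(1+p/\epsilon)\eta\|x_t\|\le\|x_t\|/\kappa_\phi$. Consequently,
$$\sum_t\phi(b_t)\le(1+3\epsilon)\,\mathrm{OPT}_\phi\le4\,\mathrm{OPT}_\phi .$$

Let $\tau^*=\epsilon\,\mathrm{OPT}_\phi/\Lambda'$. Apply Lemma 3 with $\alpha=1/p$, $\mathcal T=\{t:\tau_t\ge\tau^*\}$ and failure probability $\delta/2$. The number of selections in $\mathcal T$ is at most $\Lambda'+8e\Lambda'/\epsilon<m$. Thus the threshold is never doubled after reaching $\tau^*$. This proves the dimension bound and shows that $\tau_t\le2\tau^*$ throughout.

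By Lemma 2 with failure probability $\delta/2$, the total loss exceeds $\sum_t\phi(b_t)$ by at most $2\tau^*\cdot2\Lambda'=4\epsilon\,\mathrm{OPT}_\phi$. ∎

For fixed finite $p$, a constant-factor estimate of $\mathrm{OPT}_p$ is therefore enough to achieve $(1+\epsilon)\mathrm{OPT}_p$ with $O(\frac k\epsilon\log\frac{2\kappa}\epsilon)$ points.

### 5.2 Offline Selection for Monotone Norms

Now suppose all points are available. Let $N$ be a *monotone* norm on $\mathbb R^n$, meaning that $N(a)\le N(a')$ whenever $|a_i|\le|a'_i|$ for all $i$. Let $\mathrm{OPT}_N$ be the least value of $N((\operatorname{dist}(x_i,V))_i)$ over subspaces of dimension at most $k$. Examples include all $\ell_p$ norms and the largest $\ell_p$ cost over any number of groups covering the data. For $p=2$, the latter is the socially fair objective of Song et al. (2024).

**Algorithm: Adaptive Sampling.** Let $U$ be the span of the points selected so far, and let $r_i=\operatorname{dist}(x_i,U)$. Stop if $r=0$. Otherwise take $w\ge0$ with
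$$\langle w,r\rangle=N(r),\qquad\langle w,a\rangle\le N(a)\quad\text{for all }a.$$
The coordinatewise absolute value of any subgradient of $N$ at $r$ has these properties. Select point $i$ with probability $w_ir_i/N(r)$ and repeat.

For the $\ell_p$ norm with $p<\infty$, this probability is proportional to $r_i^p$. Each step takes $O(nd)$ operations and one subgradient evaluation.

**Theorem 7 (Adaptive Sampling for Monotone Norms).** *The expected number of steps until $N(r)\le(1+\epsilon)\mathrm{OPT}_N$ is at most*
$$k+5k\log_2(k+2)+42k/\epsilon .$$

*Proof.* If $\mathrm{OPT}_N=0$, the data have rank at most $k$ and $k$ steps suffice. Otherwise rescale so that $\mathrm{OPT}_N=1$.

We may *restart* the analysis at any span $U^0$ by replacing each $x_i$ with $Q_{U^0}x_i$ and the comparator $V$ with $Q_{U^0}V$. This changes neither later residuals nor later spans. The norms of the points become their current residuals, and their distances to the comparator do not increase.

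**Part (a): The first $k$ steps.** For $j\le k$, let $U_j$ be the span after $j$ steps. Let $O_j$ be the least cost of $U_j+V$ over $\dim V\le k-j$. We claim that, for $j<k$, the conditional expectation of $O_{j+1}$ is at most $2O_j$.

Restart at $U_j$. Let $V\perp U_j$ attain $O_j$, and put $\sigma_i=\operatorname{dist}(x_i,V)$. The claim is immediate if $V=\{0\}$ or $r=0$. Otherwise suppose $x_s$ is selected. Choose a unit vector $v\in V$ whose span contains the projection of $x_s$ onto $V$. The distance from $v$ to the line through $x_s$ is $\sigma_s/r_s$. Since $|\langle x_i,v\rangle|\le r_i$,
$$\operatorname{dist}\big(x_i,(V\cap v^\perp)+x_s\big)\le\sigma_i+r_i\,\sigma_s/r_s .$$
Hence $O_{j+1}\le N(\sigma)+N(r)\sigma_s/r_s$. Its expectation is at most $N(\sigma)+\langle w,\sigma\rangle\le2O_j$, as claimed. The cost $O_k$ after $k$ steps thus satisfies $\mathbb E\,O_k\le2^k$.

**Part (b): One stage.** Suppose $N(r)\le1+a$. Restart with an optimal comparator $V$, and write $\rho_i=\rho(x_i,U)$. By Lemma 1(b), $N(\rho)\le1+\eta a$ at all later steps. By Lemma 1(c) and Jensen's inequality, the expected decrease of $\Psi$ in one step is
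$$\sum_{i:\,r_i>0}\frac{w_ir_i}{N(r)}\log\frac{r_i}{\rho_i}\ge\log\frac{N(r)}{\langle w,\rho\rangle}\ge\log\frac{N(r)}{1+\eta a}.$$
The total decrease is at most $k\log(2/\eta)$. For any $a'>\eta a$, the expected time to reach $N(r)\le1+a'$ is therefore at most
$$k\log(2/\eta)\Big/\log\frac{1+a'}{1+\eta a}.\tag{4}$$

**Part (c): Summing the stages.** For $R\ge4$, take $\eta=R^{-2}$. By (4), reducing the cost from at most $R^2$ to at most $R$ takes at most $k\log(2R^2)/\log(R/2)\le5k$ expected steps. Reaching cost $4$ requires at most $\log_2\log_2(4+O_k)$ such stages. By concavity, the expectation of this number is at most $\log_2(k+2)$.

For $a\le3$, take $\eta=1/4$ and $a'=a/2$. The denominator in (4) is at least $(a/4)/(1+a/2)\ge a/10$, so the stage takes at most $21k/a$ expected steps. Summing over the values $a=3,3/2,3/4,\dots$ that exceed $\epsilon$ gives at most $42k/\epsilon$. ∎

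By Markov's inequality, running for twice this many steps succeeds with probability at least $1/2$.

### 5.3 Rank-$k$ Solutions Inside the Span

So far the approximation uses the whole selected span. A *spanning coreset* must also contain a good subspace of dimension at most $k$ within its span.

**Theorem 8 (Spanning Coresets).**

*(a) For any points $x_1,\dots,x_n$ and any subspace $V$ of dimension at most $k$, there are at most $3k+\frac{2k}\epsilon\log\frac{36}\epsilon$ of the points whose span contains a subspace $V'$ of dimension at most $k$ with*
$$\operatorname{dist}(x_i,V')\le(1+\epsilon)\operatorname{dist}(x_i,V)\qquad\text{for every }i .$$

*(b) For $1\le p<\infty$, adaptive sampling for the $\ell_p$ norm reaches a span containing a $(1+\epsilon)$-optimal subspace of dimension at most $k$ after an expected*
$$O\big(k\log k+2^pk\,\epsilon^{-\max\{1,p/2\}}\log(2/\epsilon)\big)$$
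*steps.*

*Proof.* Both parts use one inequality. Restart at a span $U^0$, and let $U\supseteq U^0$ and $Q=Q_U$. Let $\rho_i=\rho(x_i,U)$ be computed with the restarted comparator $Q_{U^0}V$. For the original points and comparator, let $v_i$ be the projection of $x_i$ onto $V$, and put
$$\sigma_i=\|x_i-v_i\|,\qquad r_i^0=\operatorname{dist}(x_i,U^0),\qquad r_i=\operatorname{dist}(x_i,U),\qquad c_i^2=\sigma_i^2+\eta^2(r_i^0+\sigma_i)^2 .$$
Choosing $z$ with $Bz=Q_{U^0}v_i$ in the definition of $\rho_i$ gives
$$\rho_i^2\le\|Q(x_i-v_i)\|^2+\eta^2(r_i^0+\sigma_i)^2\le c_i^2 .$$
Set $V'=(I-Q)V\subseteq U$. The decomposition $x_i-(I-Q)v_i=Qx_i+(I-Q)(x_i-v_i)$ is orthogonal, so
$$\operatorname{dist}(x_i,V')^2\le r_i^2+\sigma_i^2-\|Q(x_i-v_i)\|^2\le c_i^2+r_i^2-\rho_i^2.\tag{5}$$

**Part (a).** We first select at most $3k$ points so that $r_i^0\le2\sigma_i$ for all $i$. Among the points lying in $V$, select a basis of their span. Rescale the other points so that $\sigma_i=1$, which does not affect the statement. If they span fewer than $2k$ dimensions, select a basis from them. Otherwise select $2k-1$ of them of maximal volume.

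In the last case, let $x$ be a rescaled point outside the span of these $2k-1$ points, and adjoin it to form a set $T$. Let $h_j$ be the distance of $x_j\in T$ from the span of the rest of $T$. Since $\operatorname{vol}(T)=h_j\operatorname{vol}(T\setminus\{x_j\})$, maximality implies that the distance $h$ belonging to $x$ is the smallest.

The dual basis $(y_j)$ of $T$ in its span satisfies $\|y_j\|=1/h_j$, and $\Pi=\sum_jx_jy_j^\top$ is the orthogonal projector onto that span. Hence
$$k\le\operatorname{tr}(Q_V\Pi)=\sum_j\langle Q_Vx_j,y_j\rangle\le2k/h .$$
So $h\le2$, as required.

Let $U^0$ be the span of the selected points and take $\eta=\sqrt\epsilon/3$, so that $c_i^2\le(1+\epsilon)\sigma_i^2$. While some point has $r_i^2>(1+\epsilon)\rho_i^2$, select it. By Lemma 1, the number of such selections is at most
$$\frac{2k\log(2/\eta)}{\log(1+\epsilon)}\le\frac{2k}\epsilon\log\frac{36}\epsilon .$$
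At termination, (5) is at most $c_i^2+\epsilon\rho_i^2\le(1+\epsilon)^2\sigma_i^2$.

**Part (b).** As before, assume $\mathrm{OPT}_p=1$ and let $V$ be optimal. Let $U^0$ be the first span with cost at most $2$. By Theorem 7, it is reached in $O(k\log(2k))$ expected steps. Take $\eta=\epsilon/6$, so that $\|c\|_p\le1+\epsilon/2$. Put $g_i=1-\rho_i^2/r_i^2\in[0,1]$, with $g_i=0$ when $r_i=0$.

Suppose that the current $V'$ has cost greater than $1+\epsilon$. If $p\ge2$, then (5) and the triangle inequality in $\ell_{p/2}$ give $\|(r_i^2g_i)_i\|_{p/2}\ge(1+\epsilon)^2-(1+\epsilon/2)^2\ge\epsilon$. Hence $\sum_ir_i^pg_i\ge\epsilon^{p/2}$.

If $p\le2$, then (5), concavity of $s\mapsto s^{p/2}$ and $\rho_i\le c_i$ give
$$\operatorname{dist}(x_i,V')^p-c_i^p\le r_i^p-\rho_i^p\le r_i^pg_i .$$
Hence $\sum_ir_i^pg_i\ge(1+\epsilon)^p-(1+\epsilon/2)^p\ge\epsilon/2$.

Selecting point $i$ lowers $\Psi$ by at least $g_i/2$, and $\|r\|_p\le2$. The expected decrease per step is thus at least $2^{-p-2}\epsilon^{\max\{1,p/2\}}$. The total decrease is at most $k\log(12/\epsilon)$, which proves the bound. ∎

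## 6 Adversarial Setting

### 6.1 Problem Setup

We now let each point depend on the learner's earlier decisions. The best comparator may then depend on the random bits, so Lemma 2 no longer applies to it. We give a deterministic learner, which may add directions that are not data points. The rule for $p=\infty$ is already deterministic, so the algorithm below is for $p<\infty$.

### 6.2 Algorithm: Reweighted Residual Directions

The algorithm uses the eigenvector trigger of Boutsidis et al. (2015). We weight each residual direction by its loss and add it gradually, so that the threshold is never exceeded. Take $\alpha,\eta,K$ as in (3), and let $\tau=\frac\alpha{2K}(e^{2\alpha}\xi)^p$.

> **Algorithm 2: Reweighted Residual Directions**
>
> Initialize $U=\{0\}$ and $C=0\in\mathbb R^{d\times d}$.
>
> On receiving $x_t$, set $s=1$. While $s>0$ and $x_t\notin U$:
> 1. Set $r=\operatorname{dist}(x_t,U)$ and $u=Q_Ux_t/r$.
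> 2. Let $\theta$ be the largest number in $[0,s]$ with $\|C+\theta r^puu^\top\|\le\tau$.
> 3. Set $C\leftarrow C+\theta r^puu^\top$ and $s\leftarrow s-\theta$.
> 4. If $\|C\|=\tau$, take a unit top eigenvector $v$ of $C$, and set $U\leftarrow U+v$ and $C\leftarrow C-\tau vv^\top$.
>
> Then set $U_t=U$.

The invariant $0\preceq C\preceq\tau Q_U$ holds throughout. Each pass through the loop either exhausts $s$ or adds a dimension, so the loop terminates.

### 6.3 Guarantees

**Theorem 9 (Deterministic Guarantee).** *On every admissible stream, Algorithm 2 satisfies*
$$\mathrm{ALG}_p\le(1+\epsilon)\xi\qquad\text{and}\qquad\dim U_n\le\frac{24k}\epsilon\log\frac{12\kappa}\epsilon .$$

*Proof.* Let $V$ be optimal for the completed stream. Put $A=\eta^2I+B^\top Q_UB$ and $\Phi=\operatorname{tr}(A^{-1}B^\top CB)$. At the start of each pass, write $\rho=\rho(x_t,U)\le b_t$.

**1. Potential.** By (1), step 3 increases $\Phi$ by exactly $\theta r^p(1-\rho^2/r^2)$.

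In step 4, put $a=B^\top v$. Subtracting $\tau vv^\top$ from $C$ lowers $\Phi$ by
$$\tau a^\top A^{-1}a\le-\tau\log(1-a^\top A^{-1}a).$$
By (1), the right side is $2\tau$ times the decrease of $\Psi$. Replacing $A$ by $A-aa^\top$ afterwards can only raise $\Phi$, since $C\succeq0$. Thus step 4 never decreases $\Phi-2\tau\Psi$.

Initially $\Phi-2\tau\Psi\ge-2\tau K$. At any time, if $\mu_j$ are the eigenvalues of $\eta^{-2}B^\top Q_UB$, the invariant gives
$$\Phi\le\tau\sum_j\frac{\mu_j}{1+\mu_j}\le\tau\sum_j\log(1+\mu_j)=2\tau\Psi .$$
Summing over all passes therefore yields
$$\sum\theta r^p(1-\rho^2/r^2)\le2\tau K.\tag{6}$$

**2. Error.** The weights $\theta$ in round $t$ sum to at most $1$, and to exactly $1$ unless $D_t=0$. Every pass in that round has $r\ge D_t$. Using (6) and the inequality $1-y^p\le p(1-y^2)$ on $[0,1]$,
$$\mathrm{ALG}_p^p\le\sum\theta r^p\le\sum_tb_t^p+2p\tau K\le(e^{2\alpha}\xi)^p(1+p\alpha)\le\big((1+\epsilon)\xi\big)^p .$$

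**3. Dimension.** Each added direction removes trace $\tau$ from $C$, so $\tau\dim U_n\le\sum\theta r^p$. Passes with $r\le e^\alpha\rho$ contribute at most $e^{p\alpha}\sum_tb_t^p\le(e^{2\alpha}\xi)^p=2\tau K/\alpha$. The other passes have $1-\rho^2/r^2\ge1-e^{-2\alpha}\ge\alpha$, so they contribute at most $2\tau K/\alpha$ by (6). Hence $\dim U_n\le4K/\alpha$. ∎

**Theorem 10 (Lower Bound for Deterministic Learners).** *Let $p\in[1,\infty]$, $\kappa\ge4$ and $\epsilon\le1/6$, and put*
$$H=\lfloor1/(6\epsilon)\rfloor,\qquad J=\lfloor\log_2\kappa\rfloor-1,\qquad m=kJH .$$
*Let $d\ge k+2m$. If a deterministic learner achieves $\mathrm{ALG}_p\le(1+\epsilon)\xi$ on all admissible streams, then $\dim U_n\ge m$ on one of them.*

*Proof.* Let $n=\lceil m/\epsilon\rceil$ and $\xi=(1-2\epsilon)n^{1/p}$. Fix orthonormal vectors $v_{1,0},\dots,v_{k,0}$. The adversary goes through the triples $(i,j,h)\in[k]\times[J]\times[H]$ in lexicographic order. For each, it picks a unit vector $u_{ijh}$ orthogonal to all $v_{i',0}$, to its earlier choices, and to the learner's current subspace. Writing
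$$v_{i,j}=v_{i,j-1}+\frac1{2^jH}\sum_{h=1}^Hu_{ijh},$$
it presents $x=2^jv_{i,j-1}+u_{ijh}$ repeatedly until the learner enlarges its subspace, and then moves to the next triple. If the learner's dimension reaches $m$, all remaining points are zero. After $n$ rounds, complete any unused $u_{ijh}$ to an orthonormal family orthogonal to the $v_{i,0}$.

Every nonzero point satisfies
$$\|x-2^jv_{i,J}\|^2=1-\frac2H+\frac1H\sum_{j'=j}^J4^{j-j'}\le1-\frac2{3H}\le(1-2\epsilon)^2 .$$
Also $\|v_{i,j}\|^2\le4/3$, so $\|x\|\le\frac43\,2^J\le(1-2\epsilon)\kappa$. The stream is therefore admissible, with comparator $\operatorname{span}\{v_{1,J},\dots,v_{k,J}\}$.

Suppose $\dim U_n<m$. In each round without an enlargement, $u_{ijh}\perp U_t$ and $\langle x_t,u_{ijh}\rangle=1$, so $D_t\ge1$. Then
$$\mathrm{ALG}_p\ge(n-m)^{1/p}\ge(1-\epsilon)n^{1/p}>(1+\epsilon)\xi,$$
a contradiction. ∎

The bound is $\Omega(\frac k\epsilon\log\kappa)$, which matches Theorem 9 when $\kappa\ge1/\epsilon$.

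## 7 Limitations

Several restrictions should be kept in mind. First, the online algorithms need bounds on the scale of the data, although in Theorem 6 these enter only through logarithms. Second, the online guarantees concern the whole maintained subspace. They do not provide a strong coreset or a rank-$k$ solution. Third, the lower bounds use a large ambient dimension and cover selecting learners and deterministic learners. They do not apply to randomized learners that add arbitrary directions. Finally, Theorem 8(a) assumes that $V$ is given. Its efficient counterpart is linear in $k$ up to the term $k\log k$, but has a worse dependence on $\epsilon$ for $p>2$, and it finds the span without identifying the rank-$k$ subspace inside it.

## 8 Conclusion

Online low-rank approximation by selected points requires $\Theta(\frac k\epsilon\log\frac\kappa\epsilon)$ of them under every $\ell_p$ loss, and residual sampling attains this bound. The proof charges excess loss to a regularized determinant that does not depend on the loss function. The same potential handles robust losses, monotone norms and adaptive adversaries, and gives spanning coresets of size linear in $k$ for all $p$. A natural next question is whether, for $p>2$, a spanning coreset of size $\widetilde O(k/\epsilon)$ can be found in polynomial time.

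## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NIPS*, 2011.
- A. Bhaskara, S. Lattanzi, S. Vassilvitskii and M. Zadimoghaddam. Residual based sampling for online low rank approximation. *FOCS*, 2019.
- C. Boutsidis, P. Drineas and M. Magdon-Ismail. Near-optimal column-based matrix reconstruction. *SIAM Journal on Computing*, 2014.
- C. Boutsidis, D. Garber, Z. Karnin and E. Liberty. Online principal components analysis. *SODA*, 2015.
- V. Braverman, P. Drineas, C. Musco, C. Musco, J. Upadhyay, D. P. Woodruff and S. Zhou. Near optimal linear algebra in the online and sliding window models. *FOCS*, 2020. arXiv:1805.03765.
- Y. Chen, E. N. Epperly, J. A. Tropp and R. J. Webber. Randomly pivoted Cholesky: practical approximation of a kernel matrix with few entry evaluations. *Communications on Pure and Applied Mathematics*, 2025.
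- M. B. Cohen, C. Musco and J. Pachocki. Online row sampling. *Theory of Computing*, 2020.
- A. Deshpande and K. Varadarajan. Sampling-based dimension reduction for subspace approximation. *STOC*, 2007.
- A. Deshpande and S. Vempala. Adaptive sampling and fast low-rank matrix approximation. *RANDOM*, 2006.
- R. DeVore, G. Petrova and P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. *Constructive Approximation*, 2013.
- S. A. Goreinov and E. E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. *Contemporary Mathematics*, 2001.
- V. Guruswami and A. K. Sinop. Optimal column-based low-rank matrix reconstruction. *SODA*, 2012.
- Z. Karnin and E. Liberty. Online PCA with spectral bounds. *COLT*, 2015.
- E. Liberty, R. Sriharsha and M. Sviridenko. An algorithm for online $k$-means clustering. *ALENEX*, 2016.
- A. Meyerson. Online facility location. *FOCS*, 2001.
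- N. D. Shyamalkumar and K. Varadarajan. Efficient subspace approximation algorithms. *Discrete & Computational Geometry*, 2012.
- Z. Song, A. Vakilian, D. P. Woodruff and S. Zhou. On socially fair low-rank approximation and column subset selection. *NeurIPS*, 2024.
- D. P. Woodruff and T. Yasuda. New subset selection algorithms for low rank approximation: offline and online. *STOC*, 2023. arXiv:2304.09217.
- D. P. Woodruff and T. Yasuda. Coresets for multiple $\ell_p$ regression. *ICML*, 2024.
- D. P. Woodruff and T. Yasuda. Root ridge leverage score sampling for $\ell_p$ subspace approximation. *FOCS*, 2025.
- T. Zhu and J. Shen. Residual-based sampling for online outlier-robust PCA. *ICML*, 2022.
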